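# Bayesian Gaussian Mixtures Use the Oracle Number of Components, With or Without Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repulsive priors are designed to remove redundant components from Bayesian mixtures. We determine how much redundancy there is to remove when the true mixing distribution has infinite support. For Gaussian location mixtures in any dimension and every such sub-Gaussian mixing distribution, the posterior number of components $K$ is at most a constant multiple of the smallest number needed to approximate the true density within $n^{-1/2}$. This holds for ordinary Poisson or geometric priors on $K$, with independent centers or minimum-distance repulsion. A lower bound then gives the exact order of $K$: it is $(\log n)^p$ for Gaussian mixing distributions on $\mathbb R^p$ and $(\log n/\log\log n)^p$ for uniform ones. For compactly supported mixing densities on the line we find the sharp law $K\sim\log n/(2\log\log n)$ and the limiting distribution of the centers. Neither depends on the repulsion. We also prove a finite-sample bound that holds for arbitrary data and unknown covariance matrices. The main tool is a version of Carathéodory's theorem for marginal likelihoods.

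## 1 Introduction

The components of a fitted mixture are often read as subpopulations, so superfluous components are a practical concern. A common remedy is a prior under which the component centers repel one another (Petralia et al., 2012; Xu et al., 2016; Beraha et al., 2022). Xie and Xu (2020) studied such priors in the nonparametric Gaussian mixture model, where the true mixing distribution need not be finite. There is then no true number of components, and the posterior of $K$ measures the complexity of the fit. They bounded its tail by a quantity that decreases under strong repulsion, deduced that $K=o(n)$, and asked how shrinkage of $K$ trades off against the contraction rate. Comparing two upper bounds cannot settle whether repulsion slows the growth of $K$. For that, one needs the actual growth rate.

Most of the existing theory assumes a finite true mixture. The posterior of $K$ is then consistent (Nobile, 1994; Guha et al., 2021), and Ohn and Lin (2023) allowed a slowly growing true order by using a sample-size dependent prior. Also for a finite true mixture, Ascolani (2026) found the growth rate of the number of Dirichlet process clusters, and Hayashida and Sugasawa (2026) showed that soft repulsion does not cause underfitting. When the truth is not a finite mixture, Cai et al. (2021) proved that $K$ diverges, without a rate. The usual prior mass argument gives an upper bound, but it loses a factor of nearly $\log n$. In one dimension this roughly squares the correct answer. To our knowledge, the order of $K$ has not been determined for any continuous mixing distribution in this model.

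More is known about the nonparametric maximum likelihood estimator. Lindsay (1983) bounded its number of atoms using Carathéodory's theorem, and Polyanskiy and Wu (2020) obtained the bound $O(\log n)$ on the line. For centers restricted to a cube, Han et al. (2026) proved the worst-case bound $O((\log n/\log\log n)^p)$, and a bound $O(1)$ at finite mixtures. These proofs rest on optimality conditions, which posterior draws do not satisfy.

This paper makes three contributions. First, for any data in a ball of radius $R$, the posterior of $K$ has an exponential tail beyond $C(R^2+\log n)^p$. Second, for every sub-Gaussian mixing distribution with infinite support, $K$ is at most a constant multiple of the oracle number of components for that particular distribution. This is our main result. Third, for regular compactly supported mixing distributions on the line, the constant is asymptotically one, both for independent centers and for the two repulsive priors of Xie and Xu. In that setting the independent prior is already optimally parsimonious to first order, and any prior that removes a fixed fraction of the components loses a power of $n$ in the contraction rate.

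Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Bayesian Mixture Model with Repulsion

Let $\phi(y\mid\theta)$ be the Gaussian density on $\mathbb R^p$ with parameter $\theta=(\mu,\Sigma)$, and let $f_F=\int\phi(\cdot\mid\theta)\,dF(\theta)$. The prior $\Pi$ generates $F=\sum_{j\le K}w_j\delta_{\theta_j}$ by
$$
\Pi(K=N)=p_N>0,\qquad (w\mid K)\sim\mathcal D_K(\beta),\qquad
(\theta_{1:K}\mid K)\sim\frac{h_K(\mu_{1:K})}{Z_K}\prod_{j=1}^Kp_\mu(\mu_j)\,d\mu_j\,P_\Sigma(d\Sigma_j).
$$
Here $\mathcal D_K(\beta)$ is the symmetric Dirichlet distribution, $h_K$ is symmetric with values in $[0,1]$, $h_1\equiv1$, and $Z_K$ is the normalizing constant. The choice $h_K\equiv1$ is the mixture of finite mixtures (Miller and Harrison, 2018). The repulsive functions of Xie and Xu (2020) are
$$
h_K=\min_{i<j}g(\|\mu_i-\mu_j\|),\tag{2.1}
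$$
$$
h_K=\prod_{i<j}g(\|\mu_i-\mu_j\|)^{1/K}.\tag{2.2}
$$
We assume that $c\min(x,1)\le g(x)\le1$, which holds for their choice $g(x)=x/(g_0+x)$.

Put $q_N=p_N/Z_N$ and $L(F)=\prod_{i\le n}f_F(y_i)$. Let $\mathbb E_N$ denote expectation when $K=N$, $w\sim\mathcal D_N(\beta)$ and the $\theta_j$ are i.i.d. from $p_\mu\otimes P_\Sigma$. For a set $\mathcal S$ of parameters,
$$
\Pi(\{K=N\}\cap\mathcal S\mid y_{1:n})=\frac{q_N\mathbb E_N[h_NL1_{\mathcal S}]}{m(y_{1:n})},\qquad m(y_{1:n})=\sum_kq_k\mathbb E_k[h_kL].\tag{2.3}
$$
We write $K_+\le K$ for the number of components to which at least one observation is allocated.

## 3 Theoretical Properties of the Posterior Number of Components

### 3.1 Preliminaries and Notations

Let $\phi$ be the standard Gaussian density and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\mathbb P_0$ and $\mathbb P_F$ for i.i.d. sampling from $f_0$ and $f_F$, and $\mathbb E_0$ for expectation under $\mathbb P_0$.

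We use three increasingly specific conditions on the model.

- **A1** Under $P_\Sigma$, the eigenvalues of $\Sigma$ lie in $[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$.
- **A2** $\Sigma=I$ is known, and the data are i.i.d. from $f_0=\phi*F_0$. The support of $F_0$ is infinite, and $F_0(\|\mu\|>t)\le B_1e^{-b_1t^2}$ for all $t$.
- **A3** A2 holds with $p=1$. The support $E$ of $F_0$ is a finite union of nondegenerate compact intervals, and $F_0$ dominates a positive multiple of Lebesgue measure on $E$.

The conditions on the prior are as follows, for some $A,b>0$.

- **B1** $\beta\in(0,1]$.
- **B2** $h_{K+1}(\mu_{1:K+1})\le h_K(\mu_{1:K})$.
- **B3** $q_N\le Ae^{-bN}q_k$ whenever $N\ge Ak$.
- **B4** $q_k\ge(k+1)^{-Ak}$, and $h_k\ge\delta^{Ak}$ whenever the centers are $\delta$-separated and $\delta\le1/2$.
- **B5** $ce^{-C\|\mu\|^2}\le p_\mu(\mu)\le Ce^{-c\|\mu\|^2}$.

**Example.** Let $p_\mu$ be Gaussian, and let $h_K\equiv1$ or be given by (2.1). Among $K$ independent centers, some pair is within distance $\delta$ with probability at most $CK^2\delta^p$, so $cK^{-C}\le Z_K\le1$. Hence B2–B5 hold for Poisson, geometric and negative binomial priors on $K$, and for the prior $p_K\propto Z_K\lambda^K/K!$ in the shrinkage theorem of Xie and Xu.

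Under A2, define the *oracle number of components*
$$
k^\star(\epsilon)=\min\{k:\ H(\phi*G,f_0)\le\epsilon\text{ for some probability measure }G\text{ with }k\text{ atoms}\}.
$$
No test based on $n$ observations can consistently distinguish $f_0$ from densities within Hellinger distance $n^{-1/2}$. Thus $k^\star(n^{-1/2})$ is the natural benchmark for $K$.

### 3.2 A Finite-Sample Bound for Arbitrary Data

Carathéodory's theorem says that every point of a convex hull is a combination of few generators. The next lemma says that the combinations of few generators also dominate in probability.

**Lemma 1.** *Suppose the affine hull of $v_1,\dots,v_N$ has dimension $k-1$. Let $\omega\sim\mathcal D_N(1)$, and for $|S|=k$ let $(\omega_j^S)_{j\in S}\sim\mathcal D_k(1)$. For every measurable $\Psi\ge0$,*
$$
\mathbb E\,\Psi\Big(\sum_{j\le N}\omega_jv_j\Big)\le\binom{N-1}{k-1}\sum_{|S|=k}\mathbb E\,\Psi\Big(\sum_{j\in S}\omega^S_jv_j\Big).
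$$

Applied to the likelihood, Lemma 1 compares a large model directly with smaller ones, without estimating either marginal likelihood. It shows that $K$ cannot greatly exceed the numerical rank of the fitted components.

**Proposition 1.** *Assume A1 and B1–B3. There are constants $C_0,C,c$, depending only on $p$ and the prior, with the following property. Let $R\ge1$ and $\max_i\|y_i\|\le R$. Let $\Phi=(\Phi_1,\dots,\Phi_n)$ be any measurable map, possibly data-dependent, such that*
$$
\sup_\theta\max_i|\Phi_i(\theta)-\phi(y_i\mid\theta)|\le e^{-C_0R^2}/n.\tag{3.1}
$$
*Let $r_\Phi=\dim\operatorname{span}\{\Phi(\theta_1),\dots,\Phi(\theta_K)\}$. Then for all $d\ge1$ and $N\ge Cd$,*
$$
\Pi(K\ge N,\ r_\Phi\le d\mid y_{1:n})\le Ce^{-cN}.
$$

Taking $\Phi$ to be a Taylor polynomial gives the first theorem.

**Theorem 1.** *Assume A1 and B1–B3. There are constants $C,c$, depending only on $p$ and the prior, such that for all $n$, all $R\ge1$ and all data with $\max_i\|y_i\|\le R$,*
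$$
\Pi(K\ge N\mid y_{1:n})\le Ce^{-cN}\qquad\text{whenever }N\ge C(R^2+\log n)^p.
$$

**Remark 1.** No sampling model is assumed. For sub-Gaussian data, $K=O((\log n)^p)$ however badly the mixture is misspecified. Under A1, this bounds the speed of the divergence found by Cai et al. (2021). Corollary 1 below shows that the order is attained.

### 3.3 The Oracle Inequality

To adapt to $F_0$, we need a map $\Phi$ whose rank on the fitted centers is of order $k^\star$. Posterior contraction provides such a map, but only with an error far too large for (3.1). The next lemma raises the error to any fixed power while multiplying the rank by a constant.

Consider the unit vectors
$$
\psi_\mu=\Big(e^{-\|\mu\|^2/8}(\mu/2)^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb N_0^p}\in\mathcal H:=\ell^2(\mathbb N_0^p),\qquad\langle\psi_\mu,\psi_\nu\rangle=e^{-\|\mu-\nu\|^2/8}.
$$
These are the coherent states of Bargmann (1961).

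**Lemma 2.** *Let $P$ be an orthogonal projection of rank $k$ on $\mathcal H$, let $Q=I-P$, and let $s\ge4$ be an integer. There is a function $\tilde\phi(y,\mu)=\sum_{l\le d}a_l(y)b_l(\mu)$ with $d\le2s^{p+1}k$ such that*
$$
|\phi(y-\mu)-\tilde\phi(y,\mu)|\le s^{p/2}\|Q\psi_\mu\|^s\qquad\text{for all }y,\mu\in\mathbb R^p.
$$

We can now state the main result.

**Theorem 2.** *Assume A2 and B1–B5, and let $\epsilon_n=(\log n)^{1+p/2}/\sqrt n$. There is a constant $C$, depending only on $p$, $B_1$, $b_1$ and the prior, such that*
$$
\Pi\Big(k^\star(\epsilon_n)\le K_+\le K\le C\,k^\star(n^{-1/2})\ \Big|\ y_{1:n}\Big)\to1\quad\text{in }\mathbb P_0\text{-probability}.
$$

Theorem 2 needs no regularity of $F_0$, which may be countable, fractal or supported on a manifold. To obtain explicit rates, we evaluate $k^\star$. The orders below are essentially due to Ma et al. (2024); we include a short proof in the form needed here.

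**Proposition 2.** *Assume A2, and let $\ell=\log(1/\epsilon)\to\infty$. Then $k^\star(\epsilon)\to\infty$ and $k^\star(\epsilon)\le C\ell^p$. Suppose further that $F_0$ is supported on an affine subspace $W$ of dimension $d\ge1$.*

1. *If $F_0$ dominates a positive multiple of a nondegenerate Gaussian law on $W$, then $k^\star(\epsilon)\asymp\ell^d$.*
2. *If $F_0$ has compact support and dominates a positive multiple of Lebesgue measure on a ball of $W$, then $k^\star(\epsilon)\asymp(\ell/\log\ell)^d$.*
3. *Under A3, $k^\star(\epsilon)\sim\ell/\log\ell$.*

**Corollary 1.** *Assume the conditions of Theorem 2. With posterior probability tending to one in $\mathbb P_0$-probability, both $K$ and $K_+$ are of exact order $(\log n)^d$ in case 1 and $(\log n/\log\log n)^d$ in case 2.*

The exponent is the intrinsic dimension $d$, which the prior does not know.

### 3.4 Sharp Asymptotics and the Effect of Repulsion

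Theorem 2 leaves room for repulsion to change $K$ by a constant factor. Under A3 it does not. Let $\omega_E$ be the equilibrium measure of $E$, that is, the probability measure on $E$ maximizing $\iint\log|x-x'|\,d\omega\,d\omega$. For an interval it is the arcsine law.

**Theorem 3.** *Assume A3 and B5. Let $\beta>0$ be arbitrary, and let $h_K\equiv1$ or be given by (2.1) or (2.2). Suppose that $C^{-N}\le N!\,q_N\le C^N$ for all $N$. Then, for every $M_n\to\infty$, every bounded continuous function $u$ and every $\eta>0$,*
$$
\Pi\Big(|2K\log K-\log n|\le M_n\frac{\log n}{\log\log n},\ \ \Big|\frac1K\sum_{j\le K}u(\mu_j)-\int u\,d\omega_E\Big|\le\eta\ \Big|\ y_{1:n}\Big)\to1
$$
*in $\mathbb P_0$-probability. In particular, under the posterior,*
$$
K\sim\frac{\log n}{2\log\log n}\sim k^\star(n^{-1/2}).
$$

The condition on $q_N$ holds when $p_K\propto Z_K\lambda^K/K!$. It also holds for the zero-truncated Poisson prior, because $e^{-CK}\le Z_K\le1$ for both repulsive functions (Xie and Xu, 2020, Theorem 1).

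**Remark 2.** Under A3, the proof of Proposition 2 shows that every mixture with at most $(1-\gamma)\log n/(2\log\log n)$ components has Hellinger error at least $n^{-(1-\gamma)/2-o(1)}$. So any prior, even one with sample-size dependent repulsion, that saves a fraction $\gamma$ of the components used by the independent prior must lose a factor $n^{\gamma/2-o(1)}$ in the contraction rate.

**Remark 3.** The limit $\omega_E$ depends only on the support of $F_0$. If the intervals of $E$ represent subpopulations, the share of components spent on each is determined by the geometry of $E$ and is unaffected by the population sizes.

## 4 Conclusion

A mixture of finite mixtures with a standard prior uses no more than a constant multiple of the number of components that the true density requires. For regular compactly supported mixing distributions on the line and a Poisson prior, it uses asymptotically exactly that number, and the repulsions (2.1) and (2.2) affect only lower-order terms. Since $K$ grows very slowly, those terms can still matter at moderate sample sizes, so our results are compatible with the reductions seen in simulations.

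Some questions remain open. Theorems 2 and 3 assume a known covariance matrix, as does the shrinkage theorem of Xie and Xu; for unknown covariances we have only Theorem 1. The function (2.2) does not satisfy B2 in general, so it is covered only by Theorem 3. Finally, we do not know the sharp constant when $p\ge2$.

---

# Supplementary Material

## A Supporting Results

### Likelihood ratios and tests

Let $L_0=\prod_if_0(y_i)$. For an event $\Omega$ and a set of parameters $\mathcal S$, Fubini's theorem gives
$$
\mathbb E_0\Big[1_\Omega\int_{\mathcal S}\frac L{L_0}\,d\Pi\Big]=\int_{\mathcal S}\mathbb P_F(\Omega)\,d\Pi\le\Pi(\mathcal S).\tag{A.1}
$$
The next lemma is a variant of the usual lower bound for the denominator of the posterior.

**Lemma A.1.** *Let $m,T,M\ge1$. Suppose every $F\in\mathcal N$ satisfies $nH^2(f_F,f_0)\le m$, and $f_F/f_0\ge e^{-T}$ on $\{\|y\|\le R\}$. Then $\int L/L_0\,d\Pi\ge\Pi(\mathcal N)e^{-7MTm}$, except with probability at most $1/M+\mathbb P_0(\max_i\|y_i\|>R)$.*

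*Proof.* Put $X=\sqrt{f_F/f_0}-1$. Treating $X\ge-1/2$ and $X<-1/2$ separately gives $\log(f_F/f_0)\ge2X-4TX^2$ on the ball. Since $\mathbb E_0X=-H^2/2$ and $\mathbb E_0X^2=H^2$, the variable $2|\sum_iX(y_i)|+4T\sum_iX(y_i)^2$ has mean at most $7Tm$. Average over $\Pi(\cdot\mid\mathcal N)$ and apply the inequalities of Jensen and Markov. ∎

We also use Theorem 7.1 of Ghosal et al. (2000) in the following form. Suppose $n\epsilon_n^2\to\infty$ and a class of densities is covered by $e^{o(n\epsilon_n^2)}$ Hellinger balls of radius $o(\epsilon_n)$. Then there are events $\Omega_n$ with $\mathbb P_0(\Omega_n)\to1$ that have probability at most $e^{-cn\epsilon_n^2}$ under each $f$ in the class with $H(f,f_0)>\epsilon_n/2$.

For a compactly supported signed measure $\nu$, the Hermite expansion gives (see Wu and Yang, 2020)
$$
\int\frac{(\phi*\nu)^2}{\phi}=\sum_\alpha\frac{(\int\mu^\alpha d\nu)^2}{\alpha!}.\tag{A.2}
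$$

### Orthogonal polynomials

Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$. For a finite measure $F$ on $\mathbb R$, let $D_k(F)=\det(\int x^{i+j}dF)_{0\le i,j<k}$. We use the following classical facts (Szegő, 1975).

Heine's formula states that $D_k(F)=\frac1{k!}\int\Delta^2dF^{\otimes k}$. For $F=\sum_jw_j\delta_{\mu_j}$ it reads
$$
D_k(F)=\sum_{|S|=k}\Delta(\mu_S)^2\prod_{j\in S}w_j.\tag{A.3}
$$
If $D_k(F)>0$, the Gauss quadrature is the unique $k$-atomic measure with the same moments as $F$ up to order $2k-1$. Its nodes are the zeros of the $k$th orthogonal polynomial of $F$. They lie in the convex hull of the support, and $F$ charges the closed interval between any two consecutive nodes.

For $k$-atomic measures, the map from $(w,\mu)$ to the moments of orders $0,\dots,2k-1$ is $k!$-to-one. Its Jacobian is the confluent Vandermonde determinant $\Delta(\mu)^4\prod_jw_j$.

Under A3, let $\kappa$ be the logarithmic capacity of $E$. Let $P_l$ be the monic orthogonal polynomials of $F_0$, and put $\gamma_l=\int P_l^2dF_0$, $\pi_l=P_l/\sqrt{\gamma_l}$ and $D_k=D_k(F_0)=\prod_{l<k}\gamma_l$. There are monic polynomials $T_l$ of degree $l$ with $\sup_E|T_l|\le C\kappa^l$ (Widom, 1969), so $\gamma_l\le C\kappa^{2l}$. Conversely, $\int\log|P_l|\,d\omega_E\ge l\log\kappa$ and $\omega_E$ has a density of finite entropy, so Jensen's inequality gives $\gamma_l\ge c\kappa^{2l}$. Hence
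$$
\gamma_l\asymp\kappa^{2l},\qquad D_k=e^{O(k)}\kappa^{k^2},\qquad\sqrt{D_{2k}}=e^{O(k)}D_k^2.\tag{A.4}
$$
Since $\gamma_l^{1/(2l)}\to\kappa$, the empirical distribution of the zeros of $P_l$ converges to $\omega_E$ (Stahl and Totik, 1992). Expanding in Legendre polynomials on each interval of $E$ gives $\sup_E|\pi_l|\le C(l+1)$.

Finally, when $\sum_jw_j$ is held fixed, the map from $(w,\mu)$ to $(\sum_{j\le k}w_j\pi_l(\mu_j))_{1\le l<2k}$ has Jacobian
$$
D_{2k}^{-1/2}\Delta(\mu)^4\prod_jw_j.\tag{A.5}
$$

## B Proofs for the Finite-Sample Bound

### Proof of Lemma 1

The cases $k=1$ and $k=N$ are trivial. Otherwise identify the affine hull with $\mathbb R^{k-1}$ and put $X=\sum_j\omega_jv_j$. The density of $X$ is known as the simplex spline (Micchelli, 1980).

By Carathéodory's theorem, the convex hull is covered by the nondegenerate simplices $T_S=\operatorname{conv}(v_j:j\in S)$ with $|S|=k$. Fix one. Given $(\omega_j)_{j\notin S}$, the vector $X$ is uniform on a translate of $\tau T_S$, where $\tau=\sum_{j\in S}\omega_j\sim\mathrm{Beta}(k,N-k)$. The density of $X$ is therefore at most
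$$
\frac{\mathbb E\,\tau^{-(k-1)}}{\operatorname{vol}(T_S)}=\binom{N-1}{k-1}\frac1{\operatorname{vol}(T_S)}.
$$
Since $\sum_{j\in S}\omega_j^Sv_j$ is uniform on $T_S$, this bounds $\mathbb E[\Psi(X)1\{X\in T_S\}]$ by the term indexed by $S$. Sum over $S$. ∎

### Proof of Proposition 1

*Step 1: comparison of models.* We claim that for every measurable $\Psi\ge0$,
$$
\mathbb E_N\Big[h_N1\{r_\Phi\le d\}\Psi\big({\textstyle\int}\Phi\,dF\big)\Big]\le\sum_{k=1}^{d+2}\binom Nk^2\,\mathbb E_k\Big[h_k\Psi\big({\textstyle\int}\Phi\,dF\big)\Big].\tag{B.1}
$$
Let $\xi_j$ be i.i.d. $\mathrm{Beta}(\beta,1-\beta)$, with $\xi_j=1$ if $\beta=1$. The product of $\xi_j$ and an independent standard exponential variable is $\mathrm{Gamma}(\beta)$. So we may write $w_j=\xi_j\omega_j/\sum_i\xi_i\omega_i$ with $\omega\sim\mathcal D_N(1)$.

Then $\int\Phi\,dF$ is a fixed function of $\sum_j\omega_jv_j$, where $v_j=(\xi_j,\xi_j\Phi(\theta_j))$. If $r_\Phi\le d$, the affine hull of the $v_j$ has dimension at most $d+1$. Apply Lemma 1 conditionally on $(\xi_j,\theta_j)_{j\le N}$, and enlarge the sum to all $S$ with $1\le|S|\le d+2$. By B2, $h_N\le h_{|S|}(\mu_S)$. Taking expectations gives (B.1).

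*Step 2: the fitted density is not too small.* The one-component model gives $m(y_{1:n})\ge e^{-C_1nR^2}$. Let
$$
\mathcal A=\{F:\max_if_F(y_i)\ge e^{-C_1R^2}\}.
$$
Outside $\mathcal A$ we have $L\le m(y_{1:n})$, so $\Pi(\{K=N\}\cap\mathcal A^c\mid y_{1:n})\le p_N\le q_N$.

By A1, if $C_2$ is large, components with $\|\mu\|>C_2R$ contribute at most $e^{-C_1R^2}/2$ to any $f_F(y_i)$. Thus $F\in\mathcal A$ implies $F(\|\mu\|\le C_2R)\ge ce^{-C_1R^2}$. It follows that $\min_if_F(y_i)\ge4\rho$ on $\mathcal A$, where $\rho=e^{-C_0R^2}$ for a suitable constant $C_0$.

*Step 3: approximation of the likelihood.* Let $\Psi(u)=1\{\min_iu_i\ge2\rho\}\prod_iu_i$ and $u=\int\Phi\,dF$. By (3.1), $\min_iu_i\ge2\rho$ on $\mathcal A$. Whenever $\min_iu_i\ge2\rho$, we also have $|f_F(y_i)/u_i-1|\le1/(2n)$. Hence $L1_{\mathcal A}\le2\Psi(u)\le4L$. Combining this with (2.3) and (B.1) gives
$$
\Pi(K=N,\ r_\Phi\le d\mid y_{1:n})\le q_N+4\sum_{k=1}^{d+2}\binom Nk^2\frac{q_N}{q_k}\,\Pi(K=k\mid y_{1:n}).
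$$
If $N\ge Cd$ with $C$ large, then $\binom Nk^2\le e^{bN/2}$ for $k\le d+2$. By B3 the right side is at most $Ce^{-bN/2}$. Sum over $N$. ∎

### Proof of Theorem 1

Let $\Phi_i(\theta)$ be the Taylor polynomial of $y\mapsto\phi(y\mid\theta)$ at $0$, of degree $m-1$, evaluated at $y_i$. Then $r_\Phi\le m^p$. By Fourier inversion and A1, the remainder is at most
$$
\frac1{(2\pi)^pm!}\int|\langle y_i,t\rangle|^me^{-\underline\sigma^2\|t\|^2/2}\,dt\le C\frac{(R/\underline\sigma)^m}{\sqrt{m!}},
$$
uniformly in $\theta$. So (3.1) holds for $m=\lceil C(R^2+\log n)\rceil$, and Proposition 1 applies. ∎

## C Proofs for the Oracle Inequality

### Proof of Lemma 2

Let $(e_\alpha)$ be the standard basis of $\mathcal H$. Define $U:\mathcal H\to\mathcal H^{\otimes s}$ by
$$
Ue_\gamma=\sum_{\alpha_1+\dots+\alpha_s=\gamma}\Big(\frac{\gamma!}{s^{|\gamma|}\alpha_1!\cdots\alpha_s!}\Big)^{1/2}e_{\alpha_1}\otimes\cdots\otimes e_{\alpha_s}.
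$$
This is the beam-splitter map of quantum optics. It is an isometry by the multinomial theorem, and comparing coefficients shows that $U\psi_{\sqrt s\mu}=\psi_\mu^{\otimes s}$.

Let $B=U^*(I-Q^{\otimes s})U$, so that $0\preceq B\preceq I$. We have $I-Q^{\otimes s}\preceq\sum_{i\le s}P^{(i)}$, where $P^{(i)}$ acts as $P$ on the $i$th factor. In $Ue_\gamma$, each index is determined by the other $s-1$. Therefore
$$
\langle Ue_\gamma,P^{(i)}Ue_\gamma\rangle=\sum_{\alpha\le\gamma}\langle e_\alpha,Pe_\alpha\rangle\binom\gamma\alpha s^{-|\alpha|}(1-1/s)^{|\gamma-\alpha|}.
$$
For fixed $\alpha$, the negative binomial series shows that the coefficients of $\langle e_\alpha,Pe_\alpha\rangle$ sum over $\gamma$ to $s^p$. Hence $\operatorname{tr}B\le s^{p+1}k$.

Let $V$ be the span of the eigenvectors of $B$ with eigenvalue above $1/2$, and let $P_V$ be the projection onto $V$. Then $\dim V\le2s^{p+1}k$. For $v=\psi_{\sqrt s\mu}$,
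$$
\tfrac12\|v-P_Vv\|^2\le\langle v,(I-B)v\rangle=\|Q\psi_\mu\|^{2s}.
$$

Finally, $(s/8\pi)^{p/2}\langle\psi_{\sqrt sx},v\rangle$ is the $\mathrm N(\mu,4I/s)$ density at $x$. Averaging over $x\sim\mathrm N(y,(1-4/s)I)$ gives $\phi(y-\mu)=\langle z_y,v\rangle$, where $z_y$ does not depend on $\mu$ and $\|z_y\|\le(s/8\pi)^{p/2}$. Take $\tilde\phi(y,\mu)=\langle z_y,P_Vv\rangle$. ∎

### Proof of Proposition 2

Define the positive operator $\rho_F=\int\psi_\mu\psi_\mu^*\,dF(\mu)$. Since $\langle\psi_\mu,\psi_\nu\rangle^2=(4\pi)^{p/2}\int\phi(y-\mu)\phi(y-\nu)\,dy$ and the mixture densities are uniformly bounded,
$$
\|\rho_F-\rho_G\|_{\mathrm{op}}\le\|\rho_F-\rho_G\|_{\mathrm{HS}}=(4\pi)^{p/4}\|f_F-f_G\|_2\le CH(f_F,f_G).\tag{C.1}
$$

*Lower bounds.* If $G$ has $k$ atoms, then $\rho_G$ has rank at most $k$. So $H(f_G,f_0)\ge c\lambda_{k+1}(\rho_{F_0})$, where $\lambda_j$ is the $j$th largest eigenvalue. The $\psi_\mu$ are linearly independent and $F_0$ has infinite support, so $\rho_{F_0}$ has infinite rank. Hence $k^\star(\epsilon)\to\infty$.

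In cases 1–3, after a rigid motion, $F_0\ge c\,\nu^{\otimes d}\otimes\delta_0$, where $\nu$ is a centered Gaussian or uniform law on $\mathbb R$. Thus $\lambda_{m^d}(\rho_{F_0})\ge c\lambda_m(\rho_\nu)^d$.

For Gaussian $\nu$, the eigenvalues of $\rho_\nu$ are those of the kernel $e^{-(x-x')^2/8}$ on $L^2(\nu)$. They form a geometric sequence by Mehler's formula. For uniform $\nu$ and $v\in\operatorname{span}(e_0,\dots,e_{m-1})$,
$$
\langle v,\rho_\nu v\rangle=\int e^{-x^2/4}\Big(\sum_{l<m}v_l\frac{(x/2)^l}{\sqrt{l!}}\Big)^2d\nu\ge\frac{\|v\|^2}{C^mm!},
$$
because the coefficients of a polynomial of degree below $m$ are at most $C^m$ times its $L^2(\nu)$ norm. So $\lambda_m(\rho_\nu)\ge C^{-m}/m!$. These estimates give all three lower bounds.

*Upper bounds.* Suppose $F$ and $G$ are supported in the ball of radius $a$ and share all moments of degree below $m$. By (A.2),
$$
H^2(f_F,f_G)\le\|f_F-f_G\|_1\le2\Big(\sum_{l\ge m}a^{2l}/l!\Big)^{1/2}.
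$$
If $F$ is supported on a $d$-dimensional affine subspace, Carathéodory's theorem provides such a $G$ with at most $m^d$ atoms.

In case 2, take $F=F_0$ and $m=\lceil C\ell/\log\ell\rceil$. For sub-Gaussian $F_0$, condition it on the ball of radius $a=C\sqrt\ell$ and take $m=\lceil C'\ell\rceil$. This gives case 1 and the general bound.

In case 3, center $F_0$, so that $f_0\ge c\phi$ by Jensen's inequality. For the $k$-point Gauss quadrature $G$, (A.2) then gives $H^2(f_G,f_0)\le C\sum_{l\ge2k}a^{2l}/l!=e^{-(2+o(1))k\log k}$. ∎

### Proof of Theorem 2

Let $k=k^\star(n^{-1/2})$, and let $G$ have $k$ atoms with $H(f_G,f_0)\le n^{-1/2}$. By Proposition 2, $k\to\infty$ and $k\le C(\log n)^p$. Choose $R=C\sqrt{\log n}$ so that $\mathbb P_0(\|y_1\|>R)\le n^{-2}$.

Call a sequence of sets *negligible* if its posterior mass tends to zero in $\mathbb P_0$-probability. By Theorem 1, $\{K>N_n\}$ is negligible for $N_n=C(\log n)^p$.

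*Step 1: the denominator.* We have $\int_{\|y\|>R}f_G\le4/n$, so $G(\|\mu\|>2R)\le8/n$. Move the atoms outside this ball to the origin. Then move each of the $k$ atoms by at most $n^{-2}$ so that they become $3n^{-4}$-separated. Call the result $\sum_ju_j\delta_{x_j}$, and let
$$
\mathcal N=\{K=k,\ \max_j\|\mu_j-x_j\|\le n^{-4},\ \|w-u\|_1\le2/n\}.
$$
Every $F\in\mathcal N$ has $H^2(f_F,f_G)\le\|f_F-f_G\|_1\le C/n$, and $f_F/f_0\ge n^{-C}$ on $\{\|y\|\le R\}$.

The set of allowed weights contains a copy of the simplex scaled by $1/n$, and by B1 the Dirichlet density is at least $C^{-k}$. With B4 and B5, this gives $\Pi(\mathcal N)\ge n^{-Ck}$. Lemma A.1 with $M=k$ now shows that
$$
\int L/L_0\,d\Pi\ge n^{-C_3k}\tag{C.2}
$$
with probability tending to one. By (A.1), any set of prior mass at most $n^{-(C_3+1)k}$ is negligible.

*Step 2: contraction and the lower bound.* By B3 and B5, $\{\max_j\|\mu_j\|>n\}$ has prior mass at most $Ce^{-cn^2}$, so it is negligible. The remaining mixtures with $K\le N_n$ are covered by $n^{CN_n}$ Hellinger balls of radius $n^{-1/2}$. Since $N_n\log n=o(n\epsilon_n^2)$, the tests of Section A, (A.1) and (C.2) show that $\{H(f_F,f_0)>\epsilon_n/2\}$ is negligible.

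Given $K$, the data and the allocations, the total weight of the empty components has mean $(K-K_+)\beta/(n+K\beta)$. On $\{K\le N_n\}$ this is $o(\epsilon_n^2)$. So, outside a negligible set, deleting these components and renormalizing moves $f_F$ by at most $\epsilon_n/2$ in Hellinger distance. Hence $K_+\ge k^\star(\epsilon_n)$.

*Step 3: few components are light.* Call component $j$ light if $w_j\le n^{-1/5}$. Given $K=N\le N_n$, let $\tau\sim\mathrm{Gamma}(N\beta)$ be independent of $w$. The variables $\tau w_j$ are i.i.d. $\mathrm{Gamma}(\beta)$, and $\tau\le2N$ with probability at least $1/2$. So the conditional prior probability of at least $J$ light components is at most
$$
2\binom NJ\big(C(Nn^{-1/5})^\beta\big)^J\le n^{-\beta J/6}
$$
for large $n$. By Step 1, this event is negligible for $J=\lceil6(C_3+1)k/\beta\rceil$.

*Step 4: the other components have low rank.* Let $P$ project onto the range of $\rho_G$, and let $Q=I-P$. If $H(f_F,f_0)\le\epsilon_n$, then positivity and (C.1) give, for every $j$,
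$$
w_j\|Q\psi_{\mu_j}\|^2\le\|Q\rho_FQ\|_{\mathrm{op}}=\|Q(\rho_F-\rho_G)Q\|_{\mathrm{op}}\le C\epsilon_n.
$$
For large $n$, every component that is not light therefore has its center in $\Theta_n=\{\mu:\|Q\psi_\mu\|\le n^{-1/8}\}$.

Since $R^2\le C\log n$, we can fix $s$ so that $s^{p/2}n^{-s/8}\le e^{-C_0R^2}/n$ for large $n$. With $\tilde\phi$ from Lemma 2, define
$$
\Phi_i(\mu)=\begin{cases}\tilde\phi(y_i,\mu),&\mu\in\Theta_n,\\ \phi(y_i-\mu),&\mu\notin\Theta_n.\end{cases}
$$
Then (3.1) holds. Outside a negligible set, $r_\Phi\le2s^{p+1}k+J\le Ck$. Since $k\to\infty$, Proposition 1 shows that $\{K>C'k\}$ is negligible for a constant $C'$. All constants depend only on $p$, $B_1$, $b_1$ and the prior. ∎

## D Proofs for the Sharp Asymptotics

We bound the numerator and the denominator of the posterior in terms of the same volume $V$, up to factors $e^{O(K)}$. The factorial decay of $q_K$ then determines $K$.

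### Notation

Translate the problem so that $F_0$ has mean zero, and choose $a$ with $E\subset[-a,a]$. Then $f_0\ge e^{-a^2/2}\phi$, and $\log(f_0/\phi)$ is $a$-Lipschitz. Put $\|u\|_*^2=\int u^2/f_0$, $\sigma_l=\kappa^l/\sqrt{l!}$ and $R=3\sqrt{\log n}$.

Let $k_n$ be the least positive integer with $\sqrt n\sigma_{2k_n}\le1$, and set
$$
J=\big\lceil\sqrt{k_n/\log k_n}\big\rceil,\qquad k=k_n-J,\qquad k'=k_n+J,\qquad d=2k-1.
$$
Stirling's formula gives $2k_n\log k_n=\log n+O(k_n)$. Moreover,
$$
\sqrt n\sigma_{2k}=k^{(1+o(1))J},\quad\sqrt n\sigma_{2k'}=k^{-(1+o(1))J},\quad e^{C\sqrt k}=k^{o(J)},\quad k^{J^2}\le C^k.\tag{D.1}
$$
For large $n$, we have $\sigma_l\ge\sigma_{2k}$ when $l\le2k$, and $\sigma_l\le\sigma_{2k}$ when $l\ge2k$.

Let $Z\sim\mathrm N(0,1)$, and let $\mathrm{He}_l$ be the monic Hermite polynomials. For a polynomial $T$, put $T^\sharp(y)=\mathbb E\,T(y+\mathrm iZ)$, so that $\mathbb E\,T^\sharp(\mu+Z)=T(\mu)$. Let $\chi_l=\phi*(\pi_lF_0)$. Then $\int\pi_l^\sharp\chi_j=\delta_{lj}$. Define the $d\times d$ matrices
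$$
\Lambda=\Big(\int\pi_l^\sharp\pi_j^\sharp f_0\Big)_{1\le l,j\le d},\qquad\Lambda_*=\Big(\int\chi_l\chi_j/f_0\Big)_{1\le l,j\le d},
$$
and let $V=\operatorname{vol}\{b\in\mathbb R^d:b^\top\Lambda_*b\le k/n\}$.

### Preliminary Lemmas for Theorem 3

**Lemma D.1.** *The following hold for $l,m\ge1$.*

1. *If $T$ is monic of degree $l$ with zeros in $[-a,a]$, then $\int(T^\sharp)^2f_0\le l!\,e^{4a\sqrt l}$.*
2. *$\|\chi_l\|_*\le\min(1,e^{C\sqrt l}\sigma_l)$.*
3. *Let $F'$ be a probability measure with $F_0/2\le F'\le3F_0/2$, and let $G=\sum_ju_j\delta_{x_j}$ be its $m$-point Gauss quadrature. Then*
$$
\|f_G-f_{F'}\|_*\le e^{C\sqrt m}\sigma_{2m},\qquad\prod_ju_j\ge(Cm)^{-m},\qquad h_m(x)\ge C^{-m}.
$$

*Proof.* For $|\mu|\le a$ we have $|T^{(l-j)}(\mu)|\le l!(2a)^j/j!$. Hence
$$
\mathbb E\,T^\sharp(\mu+Z)^2=\sum_j\frac{T^{(j)}(\mu)^2}{j!}\le l!\sum_j\frac{(4a^2l)^j}{j!^2}\le l!\,e^{4a\sqrt l},
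$$
which proves part 1.

For $s\ge l$, the quotient of $x^s$ on division by $T$ is the complete homogeneous symmetric polynomial of degree $s-l$ in $x$ and the zeros of $T$. It is bounded by $\binom sla^{s-l}$ on $[-a,a]$. Taking $T=P_l$ shows that the $s$th moment of $\pi_lF_0$ is at most $\binom sla^{s-l}\sqrt{\gamma_l}$ in absolute value. The moments with $s<l$ vanish. Also, $\binom{l+j}j\le(1+t)^{l+j}t^{-j}$ with $t=l^{-1/2}$ gives
$$
\sum_{s\ge l}\binom sl^2\frac{a^{2(s-l)}}{s!}=\frac1{l!}\sum_{j\ge0}\binom{l+j}j\frac{a^{2j}}{j!}\le\frac{e^{C\sqrt l}}{l!}.
$$
Now (A.2) and (A.4) yield $\|\chi_l\|_*\le e^{C\sqrt l}\sigma_l$. The bound $\|\chi_l\|_*\le1$ follows from the Cauchy–Schwarz inequality.

For the first bound in part 3, apply the same argument to $F'-G$ with $T=\prod_j(x-x_j)^2$. The quadrature integrates the remainder exactly, and $\int T\,dF'\le\frac32\gamma_m$ by the minimality of orthogonal polynomials.

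Each gap of $E$ contains at most one node. For nodes in $E$, write $\Delta=\det(T_l(x_j))$ with Widom's polynomials and apply Hadamard's inequality. This gives $\Delta(x)^2\le(Cm)^m\kappa^{m^2}$, and the same bound after deleting any one node. On the other hand,
$$
\Delta(x)^2\prod_ju_j=D_m(F')=e^{O(m)}\kappa^{m^2}.
$$
Hence $\prod_ju_j\ge(Cm)^{-m}$. Since $\prod_ju_j\le m^{-m}$, we also get $\Delta(x)^2\ge(cm)^m\kappa^{m^2}$, which gives $h_m\ge C^{-m}$ for (2.2). Deleting one of the two closest nodes and comparing the upper and lower bounds on $\Delta^2$ shows that the minimal spacing is at least $C^{-m}$. This gives the bound for (2.1). ∎

**Lemma D.2.** $\det\Lambda\,\det\Lambda_*\le C^k$.

*Proof.* Adjoining the index $0$ changes neither determinant. Put $m=2k$ and $S_m=\prod_{l<m}l!$. Let $W$ be an $m\times m$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}W^2/2}$. Its eigenvalues $t=(t_1,\dots,t_m)$ have density $\Delta(t)^2\prod_i\phi(t_i)/(m!\,S_m)$. For this and the other random matrix identities below, see Anderson et al. (2010).

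Let $X=\sum_i\log(f_0/\phi)(t_i)$. Andréief's identity gives
$$
\det\Lambda=\frac{S_m}{D_m}\,\mathbb E\,e^X.
$$
The Harish-Chandra–Itzykson–Zuber formula states that
$$
\det(e^{z_jt_i})=\frac{\Delta(z)\Delta(t)}{S_m}\int e^{\operatorname{tr}(U\operatorname{diag}(z)U^*\operatorname{diag}(t))}\,dU,
$$
where $dU$ is Haar probability measure on the unitary group. With Andréief's identity it yields
$$
\det(\chi_l(t_i))=\frac{\sqrt{D_m}}{S_m}\Delta(t)\,I(t)\prod_i\phi(t_i).
$$
Here $I(t)$ is the average of $e^{-\|z\|^2/2+\operatorname{tr}(U\operatorname{diag}(z)U^*\operatorname{diag}(t))}$ over $U$ and over the probability law $\Delta(z)^2dF_0^{\otimes m}/(m!D_m)$. One more application of Andréief's identity gives
$$
\det\Lambda_*=\frac{D_m}{S_m}\,\mathbb E[I^2e^{-X}].
$$

By Jensen's inequality and unitary invariance, $\mathbb E\,I^4\le\sup_{z\in E^m}\mathbb E\,e^{4\operatorname{tr}(\operatorname{diag}(z)W)}\le e^{8a^2m}$. The variable $X$ is an $a\sqrt m$-Lipschitz function of $W$ in the Frobenius norm, so Gaussian concentration gives $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2a^2m/2}$. Therefore
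$$
\det\Lambda\,\det\Lambda_*\le\mathbb E\,e^X\,(\mathbb E\,e^{-2X})^{1/2}(\mathbb E\,I^4)^{1/2}\le e^{6a^2m}.\qquad∎
$$

**Lemma D.3.** *We have $V\ge n^{-Ck}$. For each fixed $M\ge1$ there is a constant $C_M$ such that $\int L/L_0\,d\Pi\ge C_M^{-k}V$ with probability at least $1-1/M-o(1)$.*

*Proof.* Since $\|\chi_l\|_*\le1$, the ellipsoid defining $V$ contains the cube $[-1/n,1/n]^d$. This gives the first claim. Let
$$
\mathcal B=\Big\{b\in\mathbb R^{2k'-1}:\Big\|\sum_{l\le d}b_l\chi_l\Big\|_*\le\sqrt{k/n},\ \ |b_l|\le k^{-2J}\text{ for }l>d\Big\}.
$$
By (D.1), $\operatorname{vol}(\mathcal B)=V(2k^{-2J})^{4J}\ge C^{-k}V$.

For $b\in\mathcal B$ and $l\le d$, biorthogonality and Lemma D.1 give
$$
|b_l|\le\sqrt{k/n}\,e^{C\sqrt k}/\sigma_l\le k^{-J/2}.
$$
Thus $F_b=(1+\sum_lb_l\pi_l)F_0$ is a probability measure between $F_0/2$ and $3F_0/2$. Let $G_b=\sum_ju_j\delta_{x_j}$ be its $k'$-point Gauss quadrature, so that $\int\pi_l\,dG_b=b_l$. By Lemma D.1 and (D.1),
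$$
H(f_{G_b},f_0)\le\|f_{G_b}-f_0\|_*\le\sqrt{k/n}+e^{C\sqrt k}\big(4Jk^{-2J}\sigma_{2k}+\sigma_{2k'}\big)\le2\sqrt{k/n}.
$$

Since $|\mathrm{He}_s(y)|\le(|y|+\sqrt s)^s$ and $R=o(k)$, we have, uniformly for $|y|\le R$,
$$
\frac{|f_{G_b}-f_{F_b}|}{\phi}(y)\le2\sum_{s\ge2k'}\frac{a^s(R+\sqrt s)^s}{s!}\to0.
$$
Hence $f_{G_b}\ge f_0/4$ on $[-R,R]$.

Let $\mathcal N=\{K=k',\ F=G_b\text{ for some }b\in\mathcal B\}$. By (A.5) and (A.3),
$$
\Pi(\mathcal N)=q_{k'}\,k'!\,\frac{\Gamma(k'\beta)}{\Gamma(\beta)^{k'}}\int_{\mathcal B}\frac{\sqrt{D_{2k'}}}{D_{k'}(F_b)^2}\,h_{k'}(x)\prod_ju_j^\beta p_\mu(x_j)\,db.
$$
By (A.4), Lemma D.1 and Stirling's formula, this is at least $C^{-k}V$. Apply Lemma A.1 with $m=4k$ and $T=\log4$. ∎

For any $F$, let $F^\circ$ be its restriction to $[-2R,2R]$, without renormalization. Put
$$
b(F)=\Big(\int\pi_l\,dF^\circ\Big)_{1\le l\le d},\qquad r(F)=\sqrt{n\,b(F)^\top\Lambda^{-1}b(F)},
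$$
$$
\mathcal G=\{F:\ F(|\mu|>2R)\le n^{-3/4},\ r(F)\le(\log n)^2\}.
$$

**Lemma D.4.** *For each fixed $M\ge1$ there are events $\Omega_n$ with $\mathbb P_0(\Omega_n)\ge1-2/M-o(1)$ such that, for large $n$,*
$$
\mathbb P_F(\Omega_n)\le\begin{cases}e^{-(\log n)^4/32},&F\notin\mathcal G,\\ e^{-r(F)^2/32},&F\in\mathcal G,\ r(F)\ge4\sqrt{Mk}.\end{cases}
$$

*Proof.* Let $\mathcal Z$ be the set of polynomials $\zeta=\sum_{l=1}^dv_l\pi_l^\sharp$ with $v^\top\Lambda v=1$. Each has mean zero and variance one under $f_0$, so $\int\zeta^2\phi\le C$. Mehler's formula with $t=1/\log k$ gives
$$
\zeta(y)^2\le Ct^{-d}\sum_{l\ge0}t^l\frac{\mathrm{He}_l(y)^2}{l!}\le n^{o(1)}e^{y^2/\log k}.\tag{D.2}
$$

Let $\Omega_n$ be the event that $\max_i|y_i|\le R$ and that every $\zeta\in\mathcal Z$ satisfies
$$
\sum_i\zeta(y_i)\le\sqrt{Mkn},\qquad\sum_i\zeta(y_i)^2\le2n.
$$
Working in an orthonormal basis, we find $\mathbb E_0\sup_\zeta(\sum_i\zeta(y_i))^2=nd$. By (D.2), the expected squared Frobenius distance between the empirical Gram matrix and the identity is at most $n^{-1+o(1)}$. This proves the bound on $\mathbb P_0(\Omega_n)$.

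If $F(|\mu|>2R)>n^{-3/4}$, then $\mathbb P_F(\Omega_n)\le e^{-n^{1/4}/2}$. Otherwise suppose that $r:=\min\{r(F),(\log n)^2\}\ge4\sqrt{Mk}$. Choose $\zeta\in\mathcal Z$ with $v^\top b(F)=r(F)/\sqrt n$, and let $\tilde\zeta=\zeta1_{[-3R,3R]}$.

By (D.2), $|\tilde\zeta|\le n^{o(1)}$. By (D.2) and the Cauchy–Schwarz inequality, truncation changes $\mathbb E\,\zeta(\mu+Z)$ by at most $n^{-2}$ when $|\mu|\le2R$. Therefore
$$
\int\tilde\zeta f_F\ge\frac{r(F)}{\sqrt n}-n^{-3/4+o(1)}\ge\frac{3r}{4\sqrt n}.
$$
Let $\lambda=r/(8\sqrt n)$. Apply $e^{-x-x^2}\le1-x$, valid for $|x|\le1/2$, to $x=\lambda\tilde\zeta(y_i)$. Markov's inequality gives
$$
\mathbb P_F(\Omega_n)\le\exp\Big(\lambda\sqrt{Mkn}+2n\lambda^2-n\lambda\int\tilde\zeta f_F\Big)\le e^{-r^2/32}.\qquad∎
$$

**Lemma D.5.** *For large $n$, every $F\in\mathcal G$ has at least $k$ atoms. The ordered nodes of the $k$-point Gauss quadrature of $F^\circ$ are within $o(1)$ of the ordered zeros of $P_k$, uniformly on $\mathcal G$. For $N\ge k$ and $t>0$,*
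$$
\Pi(K=N,\ F\in\mathcal G,\ r(F)\le t\sqrt k)\le C^N\frac{k!}{N!}\,t^dV.
$$

*Proof.* Let $F\in\mathcal G$, and let $T$ be monic of degree $l\le d$ with zeros in $[-a,a]$. Expand $T$ in $\pi_0,\dots,\pi_d$. The Cauchy–Schwarz inequality, Lemma D.1 and (D.1) give
$$
\Big|\int T\,d(F^\circ-F_0)\Big|\le\Big(\frac{r(F)}{\sqrt n}+n^{-3/4}\Big)\Big(\int(T^\sharp)^2f_0\Big)^{1/2}\le k^{-J/2}\kappa^l.
$$
Take $T=P_iP_j$ and $T=xP_iP_j$ with $i,j<k$. By (A.4), the matrices
$$
A_0=\Big(\int\pi_i\pi_j\,dF^\circ\Big)_{i,j<k},\qquad A_1=\Big(\int x\pi_i\pi_j\,dF^\circ\Big)_{i,j<k}
$$
are within $o(1)$ in operator norm of the identity and of the Jacobi matrix of $F_0$, respectively. Hence $D_k(F^\circ)\ge2^{-k}D_k>0$, and $F$ has at least $k$ atoms. The Gauss nodes are the eigenvalues of $A_0^{-1/2}A_1A_0^{-1/2}$, so the second claim follows from Weyl's inequality.

If $K=N$, then by (A.3) there is a set $S$ of $k$ atoms in $[-2R,2R]$ with
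$$
\Delta(\mu_S)^2\prod_{j\in S}w_j\ge4^{-N}D_k.\tag{D.3}
$$
Fix $S$ and the weights and centers outside $S$. This fixes $\sum_{j\in S}w_j$. Bound $h_N$ by one, and change variables from $(w_S,\mu_S)$ to $b(F)$. The map is at most $k!$-to-one, with Jacobian (A.5). On the set (D.3), the density factors indexed by $S$, divided by this Jacobian, equal
$$
\frac{\sqrt{D_{2k}}\prod_{j\in S}w_j^\beta p_\mu(\mu_j)}{\big(\Delta(\mu_S)^2\prod_{j\in S}w_j\big)^2}\le C^Nk^{-k\beta}.
$$
Here we used (A.4) and $\prod_{j\in S}w_j\le k^{-k}$.

By Lemma D.2, $b(F)$ ranges over a set of volume at most $C^kt^dV$. The variables outside $S$ integrate to $\Gamma(\beta)^{N-k}/\Gamma((N-k)\beta+1)$, and there are at most $2^N$ choices of $S$. The probability is therefore at most
$$
C^Nq_N\,k!\,\frac{\Gamma(N\beta)\,k^{-k\beta}}{\Gamma((N-k)\beta+1)}\,t^dV.
$$
The fraction is at most $C^N$ by Stirling's formula, and $q_N\le C^N/N!$. ∎

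### Proof of Theorem 3

Fix $M\ge1$, and work on the intersection of $\Omega_n$ with the event of Lemma D.3. This intersection has probability at least $1-3/M-o(1)$. On it the denominator of the posterior is at least $C_M^{-k}V\ge e^{-(\log n)^3}$. By (A.1) and Lemma D.4, the posterior mass of $\mathcal G^c$ tends to zero in probability on this event.

Split $\mathcal G$ into the shells $4i\sqrt{Mk}\le r(F)<4(i+1)\sqrt{Mk}$, $i\ge0$. Lemmas D.4 and D.5 give, for $N\ge k$,
$$
\mathbb E_0\Big[1_{\Omega_n}\int_{\mathcal G\cap\{K=N\}}\frac L{L_0}\,d\Pi\Big]\le C^N\frac{k!}{N!}V\sum_{i\ge0}\big(4(i+1)\sqrt M\big)^de^{-i^2k/2}\le C_M^N\frac{k!}{N!}V.
$$
Divide by $C_M^{-k}V$, use $k!/N!\le k^{-(N-k)}$, and sum over $N\ge k+Tk/\log k$. The result is at most
$$
C_M^{2k}\sum_{i\ge Tk/\log k}(C_M/k)^i,
$$
which tends to zero if $T=T(M)$ is large. Hence, on our event, the posterior concentrates on
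$$
F\in\mathcal G,\qquad k\le K\le k+Tk/\log k.
$$

Since $k_n-k=o(k/\log k)$ and $2k_n\log k_n=\log n+O(k_n)$, this implies $|2K\log K-\log n|\le C_M\log n/\log\log n$.

For such $F$, there is an atom between any two consecutive Gauss nodes of $F^\circ$. These atoms can be chosen distinct. Indeed, if $F^\circ$ has exactly $k$ atoms they are the nodes, and otherwise each open interval between consecutive nodes contains an atom. By Lemma D.5, the empirical distribution of the nodes converges to $\omega_E$ uniformly on $\mathcal G$. The same then holds for the $k-1$ interlacing atoms. The other $K-k+1=o(K)$ atoms do not affect the limit.

Letting $M\to\infty$ proves the displayed assertion of the theorem. The equivalence with $k^\star(n^{-1/2})$ follows from part 3 of Proposition 2. ∎
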